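\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tq}{T_{\mathrm q}}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Hcal}{\mathcal H}

\begin{document}

\title{The Minimax Risk in Testing Uniformity with Side Information under Missing-Ball Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing whether $N$ independent Poisson counts, with expected total $n$ under the null, have the uniform rate vector. The alternatives lie outside an $\ell_p$ ball of radius $\epsilon$, $p\le2$. Kipnis identified the asymptotic minimax risk as $2\Phi(-u/2)$, where $u^2=n^2\gamma^4/(2N)$ and $\gamma=\epsilon N^{1-1/p}$. We determine how far this risk can be lowered when a helper who knows the alternative selects one of $M$ tests. Assume that $N\to\infty$, $\gamma\to0$ and, if $p>1$, $n\epsilon\to\infty$. For every sequence $M$, the optimal risk is $2\Phi(-v/2)+o(1)$ with $v^2=u^2+n\gamma^2\Gamma_p(N^{-1}\log M)$. Here $\Gamma_p$ is the value of a rate-distortion problem, explicit for $p\le1$ and $p=2$. When $u$ has a positive finite limit, we also find the exact exponent, of order $\sqrt N$, of the largest fraction of least favorable alternatives on which a single test can beat the minimax risk by a given amount. The lower bounds rest on a dimension-free inequality that replaces an arbitrary prior by a random product prior. The risk formula carries over to multinomial sampling with $n\to\infty$.
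\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Suppose that we observe independent counts
\begin{equation}\label{eq:model}
O_i\sim\Pois(nQ_i),\qquad i=1,\ldots,N,
\end{equation}
and wish to test whether $Q\in\reals_+^N$ equals $U=(1/N,\ldots,1/N)$. Kipnis \cite{Kipnis} found the exact asymptotic minimax risk against the alternatives outside an $\ell_p$ ball around $U$. His least favorable prior $\pi^*$ moves each rate up or down by the same amount, according to independent fair signs.

An exact minimax risk cannot be improved on the whole alternative, but it can be improved on parts of it. A statistician who knows all $N$ signs faces a simple alternative and needs fewer observations by a factor of order $\sqrt N$. This leaves two questions. On how large a part of the alternative can one test beat the minimax risk? How much must we be told about the alternative to lower the risk by a given amount? The second question arises, for example, when an array of counters is monitored for a known fault pattern and the monitor can store only a short description of that pattern. We answer both questions with sharp constants.

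\subsection{Problem Formulation}
A test $\psi$ is a function of the counts with values in $[0,1]$. Its risk is $R(\psi;Q):=\E_U[\psi]+\E_Q[1-\psi]$. Fix $p\in(0,2]$ and let
\[
V_\epsilon:=\{Q\in\reals_+^N:\|Q-U\|_p\ge\epsilon\}.
\]
For an integer $M\ge1$ and a set of alternatives $V$, define
\begin{equation}\label{eq:RM}
R_M^*(V):=\inf_{\psi_1,\ldots,\psi_M}\ \sup_{Q\in V}\ \min_{1\le j\le M}R(\psi_j;Q).
\end{equation}
The statistician prepares $M$ tests, Nature chooses an alternative $Q$, and a helper who sees $Q$ names the test to use. The helper does not see the data and does not know whether they will come from $U$ or from $Q$. Equivalently, we split $V$ into $M$ parts so as to minimize the largest of their minimax risks. The usual minimax risk is $R_1^*$.

Logarithms are natural and $\Phi$ is the standard normal distribution function. The parameters $n,\epsilon,M$ depend on $N$, and limits are taken as $N\to\infty$. We write
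\[
\lambda:=\frac nN,\qquad \gamma:=\epsilon N^{1-1/p},\qquad s:=\lambda\gamma^2,\qquad u:=s\sqrt{N/2},\qquad L:=\log M,\qquad r:=\frac LN .
\]
Thus $\gamma$ is the relative perturbation of a rate under $\pi^*$, and $s$ is the squared signal-to-noise ratio of one category.

\subsection{Previous Work}
For $M=1$, the order of the sample complexity in $\ell_1$ goes back to Paninski \cite{Paninski}, and Gupta and Price \cite{GP} studied sharp constants for vanishing error probabilities. Kipnis \cite{Kipnis} showed that $R_1^*(V_\epsilon)=2\Phi(-u/2)+o(1)$ when $\gamma\to0$ and $u$ has a positive finite limit. The multinomial version is in \cite{KipnisCLT}, and the Gaussian theory is in \cite{IS}.

Janssen \cite{Janssen} showed that a goodness-of-fit test has substantial local power in only a few directions. Fan, Liao and Yao \cite{FLY} showed how to add power against special alternatives at no asymptotic cost. The work closest to our first question is by Kock and Preinerstorfer \cite[Prop.~5.2]{KP}. In the $N$-dimensional Gaussian sequence model, they consider the part of a sphere of squared radius $Ns$ on which a test exceeds the power of the chi-squared test of the same size by more than $\delta$. They bound its relative measure by $2\exp\{-\delta^2(N-1)/(2Ns)\}$. This one-sided bound comes from concentration of measure and does not identify the constant in the exponent.

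Side information has been studied in particular forms, such as predictions of the unknown distribution \cite{AIRS,Kania} and simulated samples \cite{GePo}. In \eqref{eq:RM} we optimize over all forms of a given length. In distributed inference \cite{AC,HLPS}, the rate-limited message describes a second sample, whereas here it describes the alternative. To our knowledge, the asymptotic value of \eqref{eq:RM} was not known for general $M$.

\subsection{Contributions}
Assume that $\gamma\to0$ and, if $p>1$, that $n\epsilon\to\infty$. We show that for every sequence $M$,
\begin{equation}\label{eq:main}
R_M^*(V_\epsilon)=2\Phi(-v/2)+o(1),\qquad v^2:=u^2+Ns\,\Gamma_p(r).
\end{equation}
The function $\Gamma_p$, defined in \eqref{eq:Gamma}, rises from $0$ to $1$. It has a closed form for $p\le1$, and $\Gamma_2(r)=1-e^{-2r}$. For every $p\le2$, if $\log M=o(N)$ then $v^2$ may be replaced by
\begin{equation}\label{eq:lowrate}
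u^2+2s\log M .
\end{equation}

Next, suppose that $\gamma\to0$ and $u\to u_0\in(0,\infty)$, as in \cite{Kipnis}. For each fixed $z>u_0$ we show that
\begin{equation}\label{eq:super}
\sup_\psi\ \pi^*\{Q:R(\psi;Q)\le2\Phi(-z/2)\}
=\exp\left\{-(1+o(1))\,\frac{z^2-u_0^2}{2\sqrt2\,u_0}\sqrt N\right\}.
\end{equation}
For asymptotically minimax tests, this fraction is eventually smaller than $e^{-C\sqrt N}$ for every $C$.

\subsection{Significance of the contributions}
Formula \eqref{eq:main} connects the risk of \cite{Kipnis}, at $M=1$, to the Neyman--Pearson risk against a known alternative. It shows that the constant in \cite{Kipnis} is very stable. In the regime of that paper, no message of $o(\sqrt N)$ bits changes the limiting risk, and every subset of $\pi^*$-mass $e^{-o(\sqrt N)}$ is asymptotically as hard as all of $V_\epsilon$. Both statements fail at order $\sqrt N$, by the amounts given in \eqref{eq:lowrate} and \eqref{eq:super}.

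The formula also gives the exchange rate between information and observations. Let $p=1$, $\epsilon\to0$ and $L=o(N)$. The smallest $n$ that achieves a fixed risk $2\Phi(-z/2)$, $z>0$, is
\begin{equation}\label{eq:samples}
n=(1+o(1))\,\epsilon^{-2}\left(\sqrt{4L^2+2z^2N}-2L\right).
\end{equation}
For example, halving the sample size takes $(1+o(1))\,3z\sqrt{N/32}$ nats.

\subsection{Proof Technique}
The main difficulty is the lower bound. Conditioning on the helper's message turns $\pi^*$ into a prior with no independence or symmetry, so the central limit theorem no longer applies to the log-likelihood ratio. We reveal the coordinates of the alternative one at a time and form the product of their conditional laws. We prove that this random product prior predicts the power of any fixed test, with an error bound free of $N$. The chain rule then limits its signal-to-noise ratio.

Spending relative entropy through successive conditional laws is a classical device \cite{Marton,Lehec}. Our separation of a drift from a negligible remainder is modeled on the Borell--Ledoux treatment of large deviations for Wiener chaos \cite{Ledoux}. Other approximations by mixtures of products, in transportation distance and under a low-complexity assumption, appear in \cite{Eldan,Austin}.

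For the upper bound, the helper sends a quantized direction of $Q-U$, built from sphere coverings \cite{Wyner} and type coverings \cite{CK}. Unusually large coordinates are listed separately, since they would spoil the normal approximation.

\subsection{Paper outline}
Section~\ref{sec:prelim} sets up the tools and Section~\ref{sec:main} states the main results. Section~\ref{sec:disc} covers extensions and limitations. The main proofs are in Section~\ref{sec:proofs}, and the appendices contain the remaining ones.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian setup}
We identify $Q$ with the vector $x$ defined by $Q_i=(1+\gamma x_i)/N$. Then $Q\in V_\epsilon$ if and only if $\min_ix_i\ge-1/\gamma$ and $\|x\|_p^p\ge N$. Since $p\le2$, this implies $\|x\|_2^2\ge N$. The prior $\pi^*$ is uniform on $\{-1,1\}^N$.

Let $P_x$ be the law of the counts, so that $P_0$ is the null. We write $P_x\phi$ for the expectation of $\phi$, and $\E_0$ for expectation under $P_0$. For a prior $\mu$ on $x$, put
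\[
P_\mu:=\int P_x\,\mu(dx),\qquad \rho(\psi;\mu):=P_0\psi+1-P_\mu\psi,\qquad \rho^*(\mu):=\inf_\psi\rho(\psi;\mu).
\]
Finally, let $F(t):=2\Phi(-\sqrt t/2)$. This function is convex and decreases continuously from $F(0)=1$ to $F(\infty)=0$.

\subsection{The rate-distortion problem}
For a real random variable $X$ with $\E X^2<\infty$, let
\[
D_X(r):=\inf_{W:\,I(X;W)\le r}\E\big(X-\E[X|W]\big)^2,\qquad
G_X(r):=\E X^2-D_X(r)=\sup_{W:\,I(X;W)\le r}\E\big(\E[X|W]\big)^2,
\]
where $I$ is mutual information. Thus $D_X$ is the quadratic distortion-rate function. Define
\begin{equation}\label{eq:Gamma}
\Gamma_p(r):=\inf\{G_X(r):X\text{ takes finitely many values},\ \E|X|^p\ge1\},\qquad r\in[0,\infty].
\end{equation}
The relative entropy of a sign with mean $m$ with respect to a fair sign is
\begin{equation}\label{eq:J}
J(m):=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}\ge\frac{m^2}2 .
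\end{equation}

\begin{lem}\label{lem:Gamma}
Let $p\in(0,2]$.
\begin{itemize}
\item[(i)] $\Gamma_p$ is nondecreasing, concave and continuous, and $1-e^{-2r}\le\Gamma_p(r)\le\min\{2r,1\}$.
\item[(ii)] The infimum in \eqref{eq:Gamma} may be restricted to symmetric $X$ with $\E|X|^p>1$.
\item[(iii)] If $p\le1$, then $\Gamma_p(r)=m^2$, where $m\in[0,1]$ solves $J(m)=\min\{r,\log2\}$. Also, $\Gamma_2(r)=1-e^{-2r}$.
\item[(iv)] If $p>1$, then $\Gamma_p(\log2)<1$.
\end{itemize}
\end{lem}
The proof is in Appendix~\ref{app:Gamma}.

\subsection{Linear and quadratic statistics}
For $c\in\reals^N$, define
\[
Y_i:=\frac{O_i-\lambda}{\sqrt\lambda},\qquad Z_i:=\frac{(O_i-\lambda)^2-O_i}{\sqrt2\,\lambda},\qquad
T_c:=\sum_ic_iY_i,\qquad \Tq:=\frac1{\sqrt N}\sum_iZ_i .
\]
The statistic $\Tq$ is the usual corrected chi-squared statistic \cite{VV,KipnisWhy}. Under $P_x$, the means of $Y_i$ and $Z_i$ are $\sqrt s\,x_i$ and $sx_i^2/\sqrt2$. Under $P_0$ they are centered and orthonormal, with fourth moments $3+\lambda^{-1}$ and $15+36\lambda^{-1}+2\lambda^{-2}$. Hence, for an absolute constant $C$,
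\begin{equation}\label{eq:lyap}
\sum_i\E_0(a_iY_i+b_iZ_i)^4\le C\left[(1+\lambda^{-1})\|a\|_4^4+(1+\lambda^{-1})^2\|b\|_4^4\right].
\end{equation}
When applying this bound we use the identity $s(1+\lambda^{-1})=s+\gamma^2$.

\begin{lem}\label{lem:coupling}
Let $\gamma\le1$ and $\kappa:=\|x\|_2^2/N\ge1$. There is a coupling of $O\sim P_x$ and $O^0\sim P_0$ under which, for all $c$,
\[
\Tq(O)=\Tq(O^0)+u\kappa+\xi_{\mathrm q},\qquad T_c(O)=T_c(O^0)+\sqrt s\,\langle c,x\rangle+\xi_c,
\]
where $\E\xi_c^2=\gamma\sum_ic_i^2|x_i|$ and $\E\xi_{\mathrm q}^2\le C(\gamma+s+\gamma u)\kappa^2$ for an absolute constant $C$.
\end{lem}
The proof is in Appendix~\ref{app:tech}.

\subsection{Product priors}
Fix a finite set $\Acal\subset\reals$, not depending on $N$, and suppose that $\gamma\max_{a\in\Acal}|a|<1$. The likelihood ratio of one count at $x_i=a$ is $f_a(o):=e^{-\lambda\gamma a}(1+\gamma a)^o$. In $L^2(\Pois(\lambda))$ we have $\langle f_a,f_b\rangle=e^{sab}$. For a product prior $\nu=\prod_i\nu_i$ on $\Acal^N$, let $m_{k,i}$ be the $k$-th moment of $\nu_i$, and set
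\[
y_i:=\sum_a\nu_i(a)f_a-1,\qquad S(\nu):=\sum_i\|y_i\|^2,\qquad
t(\nu):=s\sum_im_{1,i}^2+\frac{s^2}2\sum_im_{2,i}^2 .
\]

\begin{lem}\label{lem:product}
Suppose that $\gamma\to0$ and $u=O(1)$. Then $S(\nu)=t(\nu)+o(1)$ uniformly in $\nu$. If $t(\nu)\to t_0<\infty$, then $\log(dP_\nu/dP_0)$ converges in law under $P_0$ to $\mathcal N(-t_0/2,t_0)$. For each fixed $A$, we have $\rho^*(\nu)=F(t(\nu))+o(1)$ uniformly over $t(\nu)\le A$.
\end{lem}
The proof is in Appendix~\ref{app:tech}.

\subsection{Reduction to product priors}
Let $\mu$ be any prior on $\Acal^N$ and let $X\sim\mu$. Denote by $\nu_i$ the conditional law of $X_i$ given $X_1,\ldots,X_{i-1}$. We call $\nu:=\prod_i\nu_i$ the \emph{predictive product} of $\mu$. It is a random product prior, determined by $X$. The following non-asymptotic inequality is the main step in our lower bounds.

\begin{lem}\label{lem:decouple}
Suppose that $\tau:=\max_{a\in\Acal}\|f_a-1\|^2\le1/4$. For every $N$, every prior $\mu$ on $\Acal^N$, and every function $\phi$ of the counts with $|\phi|\le1$,
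\[
\E\left[e^{-2S(\nu)}\,(P_X\phi-P_\nu\phi)^2\right]\le2\tau .
\]
In particular, $\E\big[|P_X\phi-P_\nu\phi|\,\one\{S(\nu)\le A\}\big]\le e^A\sqrt{2\tau}$ for all $A$.
\end{lem}

\begin{prop}\label{prop:bayes}
Suppose that $\gamma\to0$ and $u=O(1)$. Uniformly over all priors $\mu$ on $\Acal^N$,
\[
\rho^*(\mu)\ge F\big(\E\,t(\nu)\big)-o(1),
\]
where $\nu$ is the predictive product of $\mu$.
\end{prop}
The proofs are in Sections~\ref{pf:decouple} and~\ref{pf:bayes}.

\subsection{Codebooks of directions}
The helper needs directions that correlate well with $x$ and are spread over many coordinates.

\begin{prop}\label{prop:code}
Let $p\in[1,2]$. Suppose that $L/\log N\to\infty$ and $r\to r_0\in[0,\infty)$, and let $K=K_N$ satisfy $rK\to\infty$. For every $\beta\in(0,1)$ there is $\delta>0$ such that the following holds for large $N$. There is a set $\Ccal$ of at most $2e^{(1-\delta)L}$ vectors in the Euclidean unit ball such that, whenever $\|x\|_\infty\le K$ and $\|x\|_p^p\ge(1-\delta)N$, some $c\in\Ccal$ satisfies
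\begin{align}
\langle c,x\rangle&\ge\beta\sqrt{\Gamma_p(r)}\,\max\{\sqrt N,\|x\|_2/2\},\label{eq:corr}\\
\|c\|_4&\le\min\big\{4(r^2K^2/N)^{1/4},\ \sqrt{2r}+2N^{-1/4}\big\}.\label{eq:flat}
\end{align}
\end{prop}
The proof is in Section~\ref{pf:code}.

\section{Main Results}\label{sec:main}
Throughout this section, $p\in(0,2]$ is fixed, $N\to\infty$, and $v$ is defined in \eqref{eq:main}.

\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
Suppose that $\gamma\to0$ and, if $p>1$, that $n\epsilon\to\infty$. For every sequence $M$,
\[
R_M^*(V_\epsilon)\le2\Phi(-v/2)+o(1).
\]
\end{theorem}
The proof is in Section~\ref{pf:upper}.

\subsection{Lower bound}
The first lower bound applies to every reweighting of the least favorable prior.

\begin{theorem}\label{thm:entropy}
Suppose that $\gamma\to0$. Uniformly over all priors $\mu$ on $\{-1,1\}^N$,
\[
\rho^*(\mu)\ge2\Phi\left(-\tfrac12\sqrt{u^2+2s\,\KL(\mu\|\pi^*)}\right)-o(1).
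\]
\end{theorem}

The second matches Theorem~\ref{thm:upper} and uses only probability vectors. Let $V_\epsilon^1:=\{Q\in V_\epsilon:\sum_iQ_i=1\}$.

\begin{theorem}\label{thm:lower}
Suppose that $\gamma\to0$. For every sequence $M$,
\[
R_M^*(V_\epsilon)\ge R_M^*(V^1_\epsilon)\ge2\Phi(-v/2)-o(1).
\]
\end{theorem}
The proofs are in Sections~\ref{pf:entropy} and~\ref{pf:lower}.

\subsection{The minimax risk}
Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with Lemma~\ref{lem:Gamma}(i), give the following.

\begin{theorem}\label{thm:match}
Suppose that $\gamma\to0$ and, if $p>1$, that $n\epsilon\to\infty$. For every sequence $M$,
\[
R_M^*(V_\epsilon)=2\Phi\left(-\frac12\sqrt{\frac{n^2\gamma^4}{2N}+n\gamma^2\,\Gamma_p\Big(\frac{\log M}N\Big)}\right)+o(1).
\]
If in addition $\log M=o(N)$, then $R_M^*(V_\epsilon)=2\Phi\big(-\frac12\sqrt{u^2+2s\log M}\big)+o(1)$.
\end{theorem}

If $u$ is bounded away from zero, the condition on $n\epsilon$ follows from $\gamma\to0$, because $n\epsilon\ge n\gamma/\sqrt N=\sqrt2\,u/\gamma$. So the theorem covers the regime $u\to u_0\in(0,\infty)$, $\gamma\to0$ of \cite{Kipnis}. To obtain \eqref{eq:samples}, solve $u^2+2sL=z^2$ for $n$ and note that $R_M^*$ is nonincreasing in $n$, by thinning.

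\subsection{The minimax tests}
Except for some alternatives that are detected with vanishing risk, the tests in Theorem~\ref{thm:upper} take the following form, up to arbitrarily small changes in the weights. The helper names a direction $c$, and the statistician rejects when
\[
u\,\Tq+w\,T_c>v^2/2,\qquad w^2=Ns\,\Gamma_p(r).
\]
The two statistics are uncorrelated under the null, which is why their squared signal-to-noise ratios add.

When $\log M=o(N)$, the limiting risk depends on $p$ only through $\gamma$, as it does for $M=1$. At positive rates the shape of the removed ball matters. Suppose that the assumptions of Theorem~\ref{thm:match} hold, that $Ns$ has a positive finite limit, and that $M=2^N$. The helper can then name any point in the support of $\pi^*$, and by Lemma~\ref{lem:product} the risk on this support is $F(Ns)+o(1)$. By Lemma~\ref{lem:Gamma}(iii)--(iv), this is also the risk on $V_\epsilon$ if and only if $p\le1$. For $p>1$, the two-point prior is therefore no longer least favorable.

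\subsection{The size of superefficiency sets}
For a test $\psi$ and $z>0$, let $E_z(\psi):=\{Q:R(\psi;Q)\le2\Phi(-z/2)\}$.

\begin{theorem}\label{thm:super}
Suppose that $\gamma\to0$ and $u\to u_0\in(0,\infty)$. Fix $z>u_0$.
\begin{itemize}
\item[(i)] We have
\[
\lim_{N\to\infty}\frac1{\sqrt N}\log\sup_\psi\pi^*(E_z(\psi))=-\frac{z^2-u_0^2}{2\sqrt2\,u_0}.
\]
\item[(ii)] If $\psi$ is asymptotically minimax, meaning that $\sup_{Q\in V_\epsilon}R(\psi;Q)\to2\Phi(-u_0/2)$, then $N^{-1/2}\log\pi^*(E_z(\psi))\to-\infty$.
\item[(iii)] For every sequence $a_N\to\infty$, some asymptotically minimax test has Type II error tending to zero uniformly on a set of $\pi^*$-mass at least $e^{-a_N\sqrt N}$.
\end{itemize}
\end{theorem}
The proof is in Section~\ref{pf:super}. Parts (ii) and (iii) locate the limit of the power enhancement principle of \cite{FLY} in this problem.

\section{Discussions}\label{sec:disc}

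\subsection{Multinomial sampling}
\begin{cor}
Under the assumptions of Theorem~\ref{thm:match} and $n\to\infty$, the same formula holds for $n$ independent draws from $Q$, with alternatives $V_\epsilon^1$.
\end{cor}
\begin{proof}
Let $n_\pm=n\pm n^{2/3}$. Outside events whose probabilities vanish and do not depend on $Q$, one can simulate model \eqref{eq:model} with parameter $n_-$ from $n$ draws, and $n$ draws from model \eqref{eq:model} with parameter $n_+$. Up to $o(1)$, the multinomial risk thus lies between the Poisson risks on $V^1_\epsilon$ at $n_+$ and $n_-$. Replacing $n$ by $n_\pm$ multiplies $v$ by $1+o(1)$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Other forms of side information}
Let $\gamma\to0$ and $Q\sim\pi^*$, and let the test be chosen according to any variable $W$ that is independent of the counts given $Q$. Apply Theorem~\ref{thm:entropy} to the posterior given $W$. By convexity of $F$, the average risk is at least $F(u^2+2sI(Q;W))-o(1)$.

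For instance, if $W$ is a Poisson pilot sample from $Q$ with parameter $n'$, then $I(Q;W)\le n'J(\gamma)=(1+o(1))n'\gamma^2/2$. The average risk is then at least $F\big(\gamma^4(n^2+2nn')/(2N)\big)-o(1)$. This is a lower bound with an explicit constant for a trade-off of the kind studied in \cite{GePo}.

\subsection{Limitations}
For $p>1$, the condition $n\epsilon\to\infty$ cannot be dropped. Adding $\epsilon$ to one coordinate of $U$ produces no extra count with probability $e^{-n\epsilon}$, so $R_M^*(V_\epsilon)\ge e^{-n\epsilon}$ for all $M$. Yet $n\epsilon=1$, $\gamma=1/\log N$ and $M=2^N$ give $v\to\infty$.

Our error terms are additive, so we do not obtain error exponents when $v\to\infty$. The codebooks are not explicit, and we have no closed form for $\Gamma_p$ when $1<p<2$.

\section{Proofs}\label{sec:proofs}
We pass freely to subsequences along which the relevant quantities converge in $[0,\infty]$. Note that $u=O(1)$ implies $s=O(N^{-1/2})$.

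\subsection{Proof of Lemma~\ref{lem:decouple}}\label{pf:decouple}
Let $\Hcal$ be the space of mean-zero functions in $L^2(\Pois(\lambda))$. Write $f_{X_i}=1+y_i+z_i$, where $y_i$ is the function associated with $\nu_i$. Then $y_i$ and $z_i$ are random elements of $\Hcal$, and $y_i=\E[f_{X_i}-1\mid X_1,\ldots,X_{i-1}]$. Therefore,
\begin{equation}\label{eq:mart}
\E[z_i\mid X_1,\ldots,X_{i-1}]=0,\qquad \E[\|z_i\|^2\mid X_1,\ldots,X_{i-1}]\le\tau .
\end{equation}
For $B\subset\{1,\ldots,N\}$, put $z_B=\bigotimes_{i\in B}z_i$ and $y_B=\bigotimes_{i\in B}y_i$. If $\mathcal K$ is a Hilbert space and $\theta\in\mathcal K\otimes\Hcal^{\otimes B}$, let $\theta[z_B]\in\mathcal K$ be the partial inner product with $z_B$.

We claim that for every $\mathcal K$, every $j\le N$ and all deterministic $\theta_B\in\mathcal K\otimes\Hcal^{\otimes B}$,
\begin{equation}\label{eq:chaos}
\E\Big\|\sum_{B\subset\{1,\ldots,j\}}\theta_B[z_B]\Big\|^2\le\sum_{B\subset\{1,\ldots,j\}}\tau^{|B|}\|\theta_B\|^2 .
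\end{equation}
This is trivial for $j=0$. For $j\ge1$, separate the sets that contain $j$, and write the sum as $\Theta'+\Theta''[z_j]$. Here $\Theta'\in\mathcal K$ and $\Theta''\in\mathcal K\otimes\Hcal$ are sums of the same form over subsets of $\{1,\ldots,j-1\}$. They depend only on $X_1,\ldots,X_{j-1}$. By \eqref{eq:mart} and $\|\Theta''[z_j]\|\le\|\Theta''\|\|z_j\|$,
\[
\E\|\Theta'+\Theta''[z_j]\|^2\le\E\|\Theta'\|^2+\tau\,\E\|\Theta''\|^2 .
\]
The claim follows by induction.

Now take the orthogonal (Hoeffding) decomposition $\phi=\sum_C\phi_C$ in $L^2(P_0)$, with $\phi_C\in\Hcal^{\otimes C}$ and $\sum_C\|\phi_C\|^2\le1$. The densities of $P_X$ and $P_\nu$ are $\prod_i(1+y_i+z_i)$ and $\prod_i(1+y_i)$. Expanding both products gives
\[
P_X\phi-P_\nu\phi=\sum_{D\subset\{1,\ldots,N\}}\langle\Theta_D,y_D\rangle,\qquad
\Theta_D:=\sum_{B\ne\emptyset,\ B\cap D=\emptyset}\phi_{D\cup B}[z_B]\in\Hcal^{\otimes D}.
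\]
For every value of $X$, the Cauchy--Schwarz inequality yields
\[
(P_X\phi-P_\nu\phi)^2\le\Big(\sum_D2^{|D|}\|y_D\|^2\Big)\Big(\sum_D2^{-|D|}\|\Theta_D\|^2\Big).
\]
The first factor equals $\prod_i(1+2\|y_i\|^2)\le e^{2S(\nu)}$. By \eqref{eq:chaos}, the expectation of the second is at most
\[
\sum_C\|\phi_C\|^2\left[(\tfrac12+\tau)^{|C|}-(\tfrac12)^{|C|}\right]\le\max_{k\ge1}k\tau(3/4)^{k-1}\le2\tau .
\]
This proves the first inequality. The second follows from it by Cauchy--Schwarz. \qed

\subsection{Proof of Proposition~\ref{prop:bayes}}\label{pf:bayes}
We have $\tau=\max_a(e^{sa^2}-1)\to0$. Fix $A>0$. By Lemma~\ref{lem:product}, $t(\nu)\le A$ implies $S(\nu)\le A+1$ for large $N$. Risks are nonnegative, so Lemmas~\ref{lem:decouple} and~\ref{lem:product} give, for every test $\psi$,
\begin{align*}
\rho(\psi;\mu)&\ge\E\big[(P_0\psi+1-P_X\psi)\,\one\{t(\nu)\le A\}\big]\\
&\ge\E\big[\rho(\psi;\nu)\,\one\{t(\nu)\le A\}\big]-e^{A+1}\sqrt{2\tau}\\
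&\ge\E F(t(\nu))-F(A)-o(1).
\end{align*}
The $o(1)$ term does not depend on $\mu$ or $\psi$. Apply Jensen's inequality, let $N\to\infty$, and then let $A\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:code}}\label{pf:code}
We take $\delta\in(0,1/4)$ sufficiently small, depending on $\beta$ and $r_0$. The vectors $x$ under consideration satisfy $\|x\|_2\ge(1-\delta)\sqrt N$.

\subsubsection*{A spherical codebook}
Let $\ell=(1-\delta)L$, and define $\alpha>0$ by $(1-\alpha^2)^{N/2}=N^3e^{-\ell}$. Then
\[
(1-\delta-o(1))(1-e^{-2r})\le\alpha^2\le2r,\qquad N\alpha\to\infty .
\]
Fix a unit vector $h$ and let $c$ be uniform on the unit sphere. Write $c=\zeta h+\sqrt{1-\zeta^2}\,c^\perp$, where $c^\perp$ is uniform on the unit sphere of $h^\perp$ and independent of $\zeta$. We have $\E\|c^\perp\|_4^4\le3N/(N^2-1)\le4/N$. The density of $\zeta$ at $a\in(-1,1)$ is at least $\frac12(1-a^2)^{N/2}$. Hence the event
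\[
\alpha-1/N\le\zeta\le\alpha,\qquad\|c^\perp\|_4^4\le8/N
\]
has probability at least $N^2e^{-\ell}/4$. With $\lfloor e^\ell\rfloor$ independent draws, it fails for every draw with probability at most $e^{-N^2/8}$. The sphere has a $1/N$-net with at most $(3N)^N$ points. By the union bound, some set $\Ccal_1$ of at most $e^\ell$ unit vectors contains such a $c$ for every $h$ in the net.

Choose $h$ within distance $1/N$ of $x/\|x\|_2$. For large $N$, the corresponding $c$ satisfies
\[
\langle c,x\rangle\ge(\alpha-2/N)\|x\|_2,\qquad\|c\|_4\le\sqrt{2r}\,\frac{\|x\|_4}{\|x\|_2}+2N^{-1/4}.
\]
Since $\|x\|_4^4/\|x\|_2^4\le\min\{1,4K^2/N\}$ and $rK\to\infty$, we get \eqref{eq:flat}.

If $r_0=0$ or $p=2$, then $1-e^{-2r}=(1+o(1))\Gamma_p(r)$, and \eqref{eq:corr} holds for small $\delta$. In all cases $1-e^{-2r}\ge\frac12\min\{2r,1\}\ge\frac12\Gamma_p(r)$, so $\alpha-2/N\ge\frac12\sqrt{\Gamma_p(r)}$ for large $N$. Thus \eqref{eq:corr} also holds whenever $\|x\|_2\ge2\sqrt N$.

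\subsubsection*{A codebook for types}
It remains to treat $r_0>0$, $p<2$ and $\|x\|_2^2<4N$. Choose a constant $K_1$, a multiple of $\delta$, so large that $4K_1^{p-2}\le\delta$ and that at most $e^{\delta r_0N}$ subsets of $\{1,\ldots,N\}$ have size at most $4N/K_1^2$. The set $H_1=\{i:|x_i|>K_1\}$ is one of these subsets.

Let $\tilde x$ be $x$ with the coordinates in $H_1$ set to zero. Then $\|\tilde x\|_p^p\ge(1-2\delta)N$. Round $\tilde x$ away from zero to a vector $z$ with entries in $\Acal=\delta\mathbb Z\cap[-K_1,K_1]$, keeping its zeros. Let $X$ have the empirical law of $z$, and put $r'=(1-4\delta)r_0$. By homogeneity and concavity,
\[
G_X(r')-\delta^2\ge g:=(1-2\delta)^2(1-4\delta)\Gamma_p(r_0)-\delta^2,
\]
and $g>0$ for small $\delta$. Rounding a nearly optimal conditional mean to $\Acal$ gives an $\Acal$-valued $\hat X$ with $I(X;\hat X)\le r'$ and $\E(X-\hat X)^2\le D_X(r')+\delta^2$.

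We use the type covering lemma \cite[Lemma~9.1]{CK}. For fixed finite alphabets and a fixed distortion measure $d$, it states that the sequences with the empirical law of $X$ can be covered, within average distortion $\E\,d(X,\hat X)$, by $\exp\{N(I(X;\hat X)+o(1))\}$ sequences. The $o(1)$ term is uniform over the empirical laws. There are polynomially many such laws. Hence one set of at most $e^{(1-3\delta)r_0N}$ vectors in $\Acal^N$ contains, for each $z$ above, a vector $\hat z$ with $\|z\|_2^2-\|z-\hat z\|_2^2\ge Ng$. Equivalently,
\[
2\langle\hat z,z\rangle\ge Ng+\|\hat z\|_2^2 .
\]
This implies $\langle\hat z,z\rangle\ge\sqrt{Ng}\,\|\hat z\|_2$ and $\|\hat z\|_2\ge g\sqrt N/(2K_1)$.

Let $c$ be $\hat z/\|\hat z\|_2$ with the coordinates in $H_1$ set to zero. Then $\|c\|_4=O(N^{-1/4})$, which gives \eqref{eq:flat} for large $N$. Since $\|z-\tilde x\|_2\le\delta\sqrt N$,
\[
\langle c,x\rangle=\langle\hat z,\tilde x\rangle/\|\hat z\|_2\ge(\sqrt g-\delta)\sqrt N .
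\]
This gives \eqref{eq:corr} for small $\delta$ and large $N$. These vectors form a set $\Ccal_2$ of size at most $e^{(1-2\delta)r_0N}\le e^\ell$. Take $\Ccal=\Ccal_1\cup\Ccal_2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

\subsubsection*{Reductions}
If $v\to0$ there is nothing to prove. Otherwise we may assume that $v$, and hence $Ns=n\gamma^2$, is bounded away from zero, so that $n\gamma\to\infty$. For $p<1$, the inequality $\|x\|_p^p\ge N$ implies $\|x\|_1\ge N$, and $\Gamma_p=\Gamma_1$. It therefore suffices to prove the bound for $p\in[1,2]$ and the alternatives satisfying
\begin{equation}\label{eq:class}
\|x\|_p^p\ge N,\qquad\lambda\gamma\|x\|_p=n\|Q-U\|_p\ge\omega,
\end{equation}
where $\omega\to\infty$ is an arbitrary sequence.

Decreasing $\gamma$ with $\omega$ fixed enlarges this set of rate vectors. So if $v\to\infty$, we may decrease $\gamma$ until $v$ equals an arbitrarily large constant. If $r\to\infty$, we may use only $\lfloor e^{r_1N}\rfloor$ tests and afterwards let $r_1\to\infty$, since $\Gamma_p(r_1)\to1$. We may thus assume that
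\[
u\to u_0,\qquad Ns\,\Gamma_p(r)\to w_0^2,\qquad r\to r_0,
\]
where all limits are finite, $w_0\ge0$ and $u_0+w_0>0$. It is enough to bound the risk along an arbitrary sequence of alternatives satisfying \eqref{eq:class}.

\subsubsection*{The quadratic statistic}
Suppose that $u_0>0$. Then $N^{-1/2}=O(s)$, so $(1+\lambda^{-1})^2/N=O((s+\gamma^2)^2)\to0$. By \eqref{eq:lyap} and Lyapunov's theorem, $\Tq$ is asymptotically standard normal under $P_0$. In the coupling of Lemma~\ref{lem:coupling}, for each fixed $a>0$,
\[
\Pr\big[u(\kappa-1)+\xi_{\mathrm q}<-a\big]\le\frac{C(\gamma+s+\gamma u)\kappa^2}{(u(\kappa-1)+a)^2}\to0,
\]
uniformly in $\kappa\ge1$. Hence
\begin{equation}\label{eq:shiftq}
\Tq(O)\ge\Tq(O^0)+u_0-o_P(1).
\end{equation}
The test $\psi^\circ:=\one\{\Tq>u_0/2\}$ thus has risk at most $F(u_0^2)+o(1)$. This settles the case $w_0=0$.

From now on let $w_0>0$, with $u_0\ge0$. By Lemma~\ref{lem:Gamma}(i), both $Ns$ and $sL$ are bounded away from zero. In particular, $L/\log N\to\infty$.

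\subsubsection*{Large coordinates}
Set
\[
\eta:=\max\{\gamma,1/\omega\}^{1/2},\qquad K:=\frac\eta{r\gamma},\qquad k:=\lceil NK^{-3/2}\rceil .
\]
Then $\eta\to0$, while $\eta\omega$, $rK$ and $K$ tend to infinity, and $N/K=L\gamma/\eta=o(L)$. The logarithm of the number of subsets of $\{1,\ldots,N\}$ of size at most $2k$ is at most
\begin{equation}\label{eq:count}
2k\log\frac{eN}{2k}=O\big(\log N+NK^{-3/2}\log K\big)=o(L).
\end{equation}
Fix $\beta\in(0,1)$, and take $\delta$ and $\Ccal$ from Proposition~\ref{prop:code}. Let $H=\{i:|x_i|>K\}$. Call $x$ \emph{spiky} if $|H|>2k$ or $\sum_{i\in H}|x_i|^p>\delta\|x\|_p^p$.

For spiky $x$, we choose a set $B\subset H$ on which $x$ has a constant sign $\sigma$. If $|H|>2k$, take $|B|=k$. Otherwise, take $B$ with $\sum_{i\in B}|x_i|^p\ge\frac\delta2\|x\|_p^p$. In both cases $|B|\le2k$, and by \eqref{eq:class} and $p\ge1$,
\[
m:=\lambda\gamma\sum_{i\in B}|x_i|\ \ge\ m_B:=\max\{\lambda\gamma K|B|,\,m_*\},\qquad m_*:=\min\{\lambda\gamma Kk,\,\delta\omega/2\}.
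\]
We have $\eta\lambda\gamma Kk\ge sL\sqrt K\to\infty$, so $\eta m_*\to\infty$. Consider the test that rejects when $\sigma\sum_{i\in B}(O_i-\lambda)>m_B/2$. It depends on $x$ only through $(B,\sigma)$. Under $P_0$, its statistic has mean zero and variance $\lambda|B|\le rm_B/\eta$. Under $P_x$, it has mean $m$ and variance at most $\lambda|B|+m$. By Chebyshev's inequality, the risk is $O(1/(\eta m_*))=o(1)$.

\subsubsection*{The remaining alternatives}
Suppose that $x$ is not spiky, and let $x'$ be $x$ with the coordinates in $H$ set to zero. Proposition~\ref{prop:code} applies to $x'$ and provides $c\in\Ccal$. Let $c'$ be $c$ with the coordinates in $H$ set to zero, so that $\langle c',x\rangle=\langle c,x'\rangle$. Put $w=\beta w_0$ and $v_1^2=u_0^2+w^2$, and reject when
\[
T:=u_0\Tq+wT_{c'}>v_1^2/2 .
\]
This test depends on $x$ only through $(c,H)$. By \eqref{eq:count}, we have used at most $e^{(1-\delta)L+o(L)}\le M$ tests in total.

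By \eqref{eq:flat}, $\|c'\|_4^4/\lambda=O(\eta^2/(Ns))\to0$. If $u_0>0$, then $Ns\to\infty$, so $r\to0$, and \eqref{eq:flat} also gives $\|c'\|_4\to0$. Lyapunov's theorem then applies to $T$ by \eqref{eq:lyap}. If $u_0=0$, then $T=wT_{c'}$, and for fixed real $\theta$,
\[
\log\E_0e^{\mathrm i\theta T_{c'}}=-\tfrac12\theta^2\|c'\|_2^2+O\big(\|c'\|_3^3/\sqrt\lambda\big).
\]
The remainder vanishes because $\|c'\|_3^3\le\|c'\|_4^2$. In either case, along subsequences, $T$ converges under $P_0$ to a centered normal law with variance at most $v_1^2$.

Under $P_x$, \eqref{eq:corr}, \eqref{eq:flat} and Lemma~\ref{lem:coupling} give
\[
\sqrt s\,\langle c',x\rangle\ge(w-o(1))\max\Big\{1,\frac{\|x'\|_2}{2\sqrt N}\Big\},\qquad
\E\xi_{c'}^2\le\gamma\|c\|_4^2\|x'\|_2=O\Big(\eta\,\frac{\|x'\|_2}{\sqrt N}\Big).
\]
By Chebyshev's inequality, $T_{c'}(O)\ge T_{c'}(O^0)+w-o_P(1)$. Adding \eqref{eq:shiftq} when $u_0>0$, we obtain $T(O)\ge T(O^0)+v_1^2-o_P(1)$. Each error probability is therefore at most $\Phi(-v_1/2)+o(1)$. Letting $\beta\uparrow1$ completes the proof. \qed

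\subsection{Proof of Theorem~\ref{thm:entropy}}\label{pf:entropy}
The bound is trivial if $u\to\infty$, so assume $u=O(1)$. For the predictive product of $\mu$ we have $m_{2,i}=1$. By the chain rule and \eqref{eq:J},
\begin{equation}\label{eq:chain}
\KL(\mu\|\pi^*)=\sum_i\E J(m_{1,i})\ge\frac12\sum_i\E m_{1,i}^2 .
\end{equation}
Thus $\E\,t(\nu)\le u^2+2s\,\KL(\mu\|\pi^*)$, and Proposition~\ref{prop:bayes} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
We may assume that $v$ has a finite limit and that $r\to r_0\in[0,\infty]$. Let $\mathcal T\subset\Acal^N$ be a nonempty set of vectors $x$ whose rate vectors belong to $V_\epsilon^1$. Given $M$ tests, one of them attains the minimum in \eqref{eq:RM} on a set $E\subset\mathcal T$ with $|E|\ge|\mathcal T|/M$. Let $\mu$ be uniform on $E$ and let $\nu$ be its predictive product. By Proposition~\ref{prop:bayes},
\begin{equation}\label{eq:pigeon}
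\sup_{Q\in V^1_\epsilon}\min_jR(\psi_j;Q)\ge\rho^*(\mu)\ge F(\E\,t(\nu))-o(1).
\end{equation}
It remains to choose $\mathcal T$ and to bound $\E\,t(\nu)$ uniformly in $E$.

\subsubsection*{The case $r_0=0$}
Fix $b>1$ and put $N'=2\lfloor N/2\rfloor$. Let $\mathcal T$ consist of the vectors whose first $N'$ coordinates are $\pm b$ and sum to zero, and whose remaining coordinate, if any, is zero. For large $N$ these vectors lie in $V_\epsilon^1$, and $|\mathcal T|\ge2^{N'}/(N+1)$. Applying \eqref{eq:chain} to the first $N'$ signs gives
\[
\E\,t(\nu)\le b^4u^2+2b^2s\big(L+\log(N+1)\big)\le b^4v^2+o(1).
\]
Here we used $s\log N\to0$ and $2L=(1+o(1))N\Gamma_p(r)$. Substitute this into \eqref{eq:pigeon} and let $b\downarrow1$.

\subsubsection*{The case $r_0>0$}
Now $Ns$ is bounded, so $u\to0$. Fix a symmetric, finitely valued variable $\bar X$ with $\E|\bar X|^p>1$. Let $\Acal$ consist of its values and zero. Let $\mathcal T$ be the set of vectors in $\Acal^N$ in which each $a\ne0$ occurs exactly $\lfloor N\Pr[\bar X=a]\rfloor$ times. These vectors sum to zero and lie in $V_\epsilon^1$ for large $N$.

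Draw $X\sim\mu$ and an independent uniform index $\iota$. Put $X^*=X_\iota$ and $W=(\iota,X_1,\ldots,X_{\iota-1})$. The law of $X^*$ is the common empirical law of the vectors in $\mathcal T$. Writing $\mathsf H$ for entropy, the standard bound on the size of a type class is $\log|\mathcal T|\ge N\mathsf H(X^*)-|\Acal|\log(N+1)$. By the chain rule,
\[
I(X^*;W)=\mathsf H(X^*)-\frac{\log|E|}N\le r_N:=r+\frac{|\Acal|\log(N+1)}N .
\]
Since $\E[X^*|W]=m_{1,\iota}$, we obtain
\[
\E\,t(\nu)\le Ns\,G_{X^*}(r_N)+u^2\max_{a\in\Acal}a^4 .
\]
The law of $X^*$ converges to that of $\bar X$ on the fixed set $\Acal$. By \eqref{eq:cont} in Appendix~\ref{app:Gamma} and the continuity of $G_{\bar X}$ on $(0,\infty]$, we have $G_{X^*}(r_N)\to G_{\bar X}(r_0)$. So the right side of \eqref{eq:pigeon} is at least $F(Ns\,G_{\bar X}(r_0))-o(1)$. By Lemma~\ref{lem:Gamma}(ii), $G_{\bar X}(r_0)$ can be made arbitrarily close to $\Gamma_p(r_0)$. \qed

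\subsection{Proof of Theorem~\ref{thm:super}}\label{pf:super}
(i) Suppose that $\pi^*(E_z(\psi))=e^{-\ell}>0$, and let $\mu$ be $\pi^*$ conditioned on $E_z(\psi)$. Then $\KL(\mu\|\pi^*)=\ell$, and Theorem~\ref{thm:entropy} gives
\[
F(z^2)\ge\rho(\psi;\mu)\ge F(u^2+2s\ell)-o(1).
\]
Hence $2s\ell\ge z^2-u_0^2-o(1)$, uniformly in $\psi$.

Conversely, fix $\delta>0$ and let $M=\lfloor\exp\{(z^2-u_0^2+\delta)/(2s)\}\rfloor$. By Theorem~\ref{thm:match}, $R_M^*(V_\epsilon)<F(z^2)$ for large $N$. So $M$ sets of the form $E_z(\psi_j)$ cover $V_\epsilon$, and one of them has $\pi^*$-mass at least $1/M$. Since $2s=2\sqrt2\,u/\sqrt N$, part (i) follows.

(ii) Let $\Lambda=dP_{\pi^*}/dP_0$. Every test $\psi'$ satisfies
\[
\rho(\psi';\pi^*)-\rho^*(\pi^*)=\E_0\big[|\psi'-\one\{\Lambda>1\}|\,|\Lambda-1|\big].
\]
By Lemma~\ref{lem:product}, $\rho^*(\pi^*)\to F(u_0^2)$, and the limit law of $\Lambda$ has no atom at $1$. The left side tends to zero both for $\psi$ and for $\psi^\circ=\one\{\Tq>u_0/2\}$. It follows that $\phi:=\psi-\psi^\circ$ satisfies $\E_0|\phi|\to0$.

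Suppose that $\pi^*(E_z(\psi))\ge e^{-C\sqrt N}$ along a subsequence, and define $\mu$ as in (i). By \eqref{eq:chain} and Lemma~\ref{lem:product}, $\E S(\nu)\le C'$ for a constant $C'$. On the event $S(\nu)\le A$ we have $\E_0(dP_\nu/dP_0)^2\le e^A$, so $|P_\nu\phi|\le(e^A\E_0|\phi|)^{1/2}$. Lemma~\ref{lem:decouple} and Markov's inequality give
\[
|P_\mu\phi|\le C'/A+e^A\sqrt{2\tau}+(e^A\E_0|\phi|)^{1/2}.
\]
As $A$ is arbitrary, $P_\mu\phi\to0$, and so $\rho(\psi;\mu)=\rho(\psi^\circ;\mu)+o(1)$. By Lemma~\ref{lem:coupling} with $\kappa=1$, the risk of $\psi^\circ$ tends to $F(u_0^2)$ uniformly on $\{-1,1\}^N$. This contradicts $\rho(\psi;\mu)\le F(z^2)<F(u_0^2)$.

(iii) For $M=\lfloor e^{a_N\sqrt N}\rfloor$ we have $v\to\infty$. As in (i), some test $\psi'$ has risk $o(1)$ uniformly on a set of $\pi^*$-mass at least $1/M$. In particular, its Type I error vanishes. The test $\max\{\psi^\circ,\psi'\}$ has the required properties. \qed

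\appendices

\section{Proofs of Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:coupling}}
Let $d_i=\lambda\gamma|x_i|$. Take independent variables $B_i\sim\Pois(\min\{\lambda,nQ_i\})$ and $D_i\sim\Pois(d_i)$. Let $(O_i^0,O_i)=(B_i,B_i+D_i)$ if $x_i\ge0$, and use the reverse order otherwise. The variables $\xi_c$ and $\xi_{\mathrm q}$ are sums of independent centered terms, and
\[
\E\xi_c^2=\sum_ic_i^2d_i/\lambda=\gamma\sum_ic_i^2|x_i| .
\]
For $q(o)=(o-\lambda)^2-o$, we have $q(B_i+D_i)-q(B_i)=2D_i(B_i-\lambda)+D_i(D_i-1)$. Moreover,
\[
\Var[D_i(B_i-\lambda)]\le\lambda(d_i+d_i^2)+d_i^3,\qquad\Var[D_i(D_i-1)]=2d_i^2+4d_i^3 .
\]
Using $\|x\|_1\le N\sqrt\kappa$ and $\|x\|_3^3\le(N\kappa)^{3/2}$, we get
\[
\E\xi_{\mathrm q}^2\le\frac C{N\lambda^2}\sum_i(\lambda d_i+\lambda d_i^2+d_i^2+d_i^3)
\le C\big(\gamma\sqrt\kappa+s\kappa+\gamma^2\kappa+\sqrt2\,\gamma u\kappa^{3/2}\big).
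\]
The claim follows because $\kappa\ge1$ and $\gamma\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}
From $\langle f_a,f_b\rangle=e^{sab}$ we get $\|y_i\|^2=\sum_{k\ge1}s^km_{k,i}^2/k!$. The projection of $y_i(O_i)$ on the span of $Y_i$ and $Z_i$ is $g_i=a_iY_i+b_iZ_i$, where $a_i=\sqrt s\,m_{1,i}$ and $b_i=sm_{2,i}/\sqrt2$. The remainders $y_i-g_i$ are independent and centered, and
\begin{equation}\label{eq:rem}
\sum_i\E_0(y_i-g_i)^2=S(\nu)-t(\nu)=O(Ns^3)=o(1).
\end{equation}

Suppose that $t(\nu)=\|a\|_2^2+\|b\|_2^2\to t_0$. Since $a_i^2=O(s)$ and $b_i^2=O(s^2)$, \eqref{eq:lyap} gives $\sum_i\E_0g_i^4=O(s+\gamma^2)\to0$. Hence $\sum_ig_i$ converges in law to $\mathcal N(0,t_0)$, while $\sum_ig_i^2\to t_0$ and $\max_i|g_i|\to0$ in probability. By \eqref{eq:rem}, the same three statements hold for the $y_i$. Therefore
\[
\log\frac{dP_\nu}{dP_0}=\sum_i\log(1+y_i)=\sum_iy_i-\frac{t_0}2+o_P(1)
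\]
has the stated limit. Finally, $\rho^*(\nu)=\E_0\min\{1,dP_\nu/dP_0\}$ is the expectation of a bounded continuous function of this variable, and it converges to $F(t_0)$. Uniformity over $t(\nu)\le A$ follows by passing to subsequences. \qed

\section{Properties of $\Gamma_p$}\label{app:Gamma}
We use the following standard facts \cite[Ch.~10]{CT}. The function $D_X$ is convex and nonincreasing, and $D_X(r)\le e^{-2r}\E X^2$, with equality for centered Gaussian $X$. Also, for jointly distributed $X$ and $X'$,
\begin{equation}\label{eq:cont}
\big|\sqrt{D_X(r)}-\sqrt{D_{X'}(r)}\big|\le\big(\E(X-X')^2\big)^{1/2}.
\end{equation}
To see this, generate $W$ from $X$ alone. Then $I(X';W)\le I(X;W)$, and we may estimate $X'$ by $\E[X|W]$ and apply the triangle inequality.

\subsection*{Proof of Lemma~\ref{lem:Gamma}}
(i) If $\E|X|^p\ge1$, then $\E X^2\ge1$, so $G_X(r)\ge1-e^{-2r}$. For the upper bound, let $X$ be a fair sign and let $y=\E[X|W]$. By \eqref{eq:J}, $J(m)$ is convex in $m^2$, so $I(X;W)=\E J(y)\ge J(\sqrt{\E y^2})$. Hence
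\begin{equation}\label{eq:sign}
\Gamma_p(r)\le m^2\le\min\{2r,1\},\qquad\text{where }J(m)=\min\{r,\log2\}.
\end{equation}
As an infimum of nondecreasing concave functions, $\Gamma_p$ is nondecreasing and concave, and so it is continuous on $(0,\infty)$. The two bounds give continuity at $0$ and at $\infty$.

(ii) Let $X'=\sigma X$, where $\sigma$ is an independent fair sign. Given $W'$ generated from $X'$, put $W=(W',\sigma)$. Then $I(X;W)=I(X;W'|\sigma)\le I(X';W')$. The estimate $\sigma\E[X'|W']$ of $X$ has the same mean squared error as the estimate $\E[X'|W']$ of $X'$. Thus $G_{X'}\le G_X$. The strict inequality in the constraint can be imposed because $G_{bX}=b^2G_X$.

(iii) Let $p\le1$ and $\E|X|^p\ge1$, so that $\E|X|\ge1$. Let $W=\xi\operatorname{sgn}(X)$, where $\operatorname{sgn}(0)=1$ and $\xi$ is an independent sign with mean $m$. Then $I(X;W)\le J(m)\le r$, and $G_X(r)\ge(\E[XW])^2\ge m^2$. This matches \eqref{eq:sign}. For $p=2$, approximate a standard Gaussian in $L^2$ by finitely valued variables with unit second moment, and use \eqref{eq:cont}.

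(iv) Let $X=\sigma(1+\delta\xi)$ with independent fair signs $\sigma$ and $\xi$, and let $\delta\downarrow0$. Taking $W=\sigma$ shows that $D_X(\log2)\le\delta^2$. Consider any $W$ with $I(X;W)\le\log2$ and mean squared error at most $\delta^2$. The sign of $\E[X|W]$ differs from $\sigma$ with probability at most $\delta^2/(1-\delta)^2$. By Fano's inequality, $I(\sigma;W)\ge\log2-o(1)$, and so
\[
I(\xi;W,\sigma)=I(X;W)-I(\sigma;W)=o(1).
\]
By \eqref{eq:J}, $\E(\E[\xi|W,\sigma])^2=o(1)$. Even with $\sigma$ revealed, the mean squared error is thus at least $\delta^2(1-o(1))$, uniformly in $W$. It follows that $G_X(\log2)=1+o(\delta^2)$. On the other hand, $(\E|X|^p)^{2/p}=1+(p-1)\delta^2+o(\delta^2)$. The ratio of these two quantities bounds $\Gamma_p(\log2)$ from above, and it is less than $1$ for small $\delta$. \qed

\end{document}
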